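\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Exact Worst-Case Tracking Performance of Online Stochastic Learners under Arbitrary Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
General tracking guarantees for learners with constant step-size $\mu$ come in two forms. The error due to drift is $O(\mu^{-1})$ when the target takes independent zero-mean steps, and $O(\mu^{-2})$ when only the size of its steps is known. We replace these two bounds by an exact law. For every drift process with bounded second moments, and at every time instant, we determine the dimension-free worst-case mean-square deviation of mean-square contractive learners, and also that of the stochastic gradient algorithm. For stationary drift, the steady-state value reduces to a minimization over one scalar. As a consequence, a target whose root-mean-square displacement over $k$ steps grows like $k^h$ incurs a penalty of order $\kappa^{1-h}\mu^{-2h}$, where $\kappa$ is the condition number, and neither exponent can be improved. The upper bounds extend to diffusion and multitask strategies.
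\end{abstract}
\begin{IEEEkeywords}
Online learning, tracking performance, dependent drift, worst-case analysis.
\end{IEEEkeywords}

\section{Problem Formulation}
An online learner follows a moving target $w_i^\infty\in\mathbb{R}^M$ by applying a data-dependent rule $w_i=\mathcal{T}(w_{i-1};x_i)$ to its previous estimate. We denote the drift, the error after the update, and the error before the update by:
\begin{equation}
q_i\triangleq w_i^\infty-w_{i-1}^\infty,\qquad e_i\triangleq w_i^\infty-w_i,\qquad a_i\triangleq w_i^\infty-w_{i-1}=e_{i-1}+q_i.
\end{equation}
These processes are adapted to a filtration $\{\F_i\}$. For random vectors we write $\langle x,y\rangle\triangleq\E\,x^{\mathsf T}y$ and $|x|^2\triangleq\E\|x\|^2$, and orthogonality refers to this inner product. Thus $|e_i|^2$ is the mean-square deviation (MSD).

Vlaski, Rizk and Sayed~\cite{VRS} study mean-square contractive rules, which satisfy $|e_i|^2\le\Gamma|a_i|^2+\Delta$ with $\Gamma<1$. For a random walk with $|q_i|\le\xi$, their main theorem gives:
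\begin{align}
|e_i|^2&\le O(\Gamma^{i/2})+\frac{\xi^2}{(1-\sqrt\Gamma)^2}+\frac{\Delta}{1-\sqrt\Gamma},\label{old1}\\
|e_i|^2&\le O(\Gamma^{i})+\frac{\xi^2+\Delta}{1-\Gamma},\label{old2}
\end{align}
where the second bound requires $q_i$ to be zero-mean and independent of $e_{i-1}$. A target that oscillates, or whose steps are correlated, is covered only by~\eqref{old1}, and is charged as much as one that moves in a straight line. Our aim is to find the correct charge for each drift process. To this end we also record how much of its previous error the learner retains.

\begin{definition}[\textbf{Mean-square contraction with inertia}]\label{def}
Let $c\ge0$, $r>0$, $c+r<1$ and $\Delta,\sigma\ge0$. A learner is $(c,r,\Delta,\sigma)$-contractive if, for all $i\ge1$,
\begin{equation}\label{class}
e_i=c\,a_i+u_i+v_i,\qquad |u_i|^2\le r^2|a_i|^2+\Delta,\qquad |v_i|\le\sigma,
\end{equation}
where $u_i,v_i$ are $\F_i$-measurable and $v_i$ is orthogonal to $a_i$, to $u_i$, and to $q_j$ for all $j>i$.\hfill\IEEEQED
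\end{definition}
The choice $c=\sigma=0$, $r^2=\Gamma$ gives precisely the class of~\cite{VRS}. Gradient algorithms with small step-sizes have inertia $c$ close to one.

Theorems~\ref{finite} and~\ref{steady} bound the MSD of these learners without any independence or stationarity condition on the drift. Theorem~\ref{exact} shows that the finite-time bound is exact for every drift, and that the steady-state bound is exact for every stationary drift. Exactness is meant in the dimension-free sense: the extremal examples may use several independent copies of the drift. It concerns the worst case within a class of learners, and we make no claim of optimality among all algorithms.

\subsection{Related Works}
Small step-size expansions for adaptive algorithms, including some with weakly dependent parameter variations, are classical~\cite{BMP,GL}. Worst-case guarantees have mostly been expressed through the size of the individual steps $q_i$. For $\nu$-strongly convex risks with gradient noise variance $\sigma_s^2$, the work~\cite{CDH} obtains an MSD of order $\mu\sigma_s^2/\nu+\xi^2/(\mu\nu)^2$, and straight-line motion shows that the drift term is tight~\cite{MBD}. Inexact methods are analyzed through semidefinite programs in~\cite{SDH}, and momentum methods are treated in~\cite{SHW}. Contractive updates are studied in~\cite{HSG} under a budget on $\sum_i\|q_i\|^2$, a result extended in~\cite{Kho} to affine mappings with correlated noise. Bounds of this kind are sharp for the worst drift of a given speed, but do not improve when successive steps cancel. Long-range dependent \emph{noise}, with a fixed target and decaying step-sizes, is considered in~\cite{CYOB}. The rates found there are the counterpart for noise of our exponent $2h$.

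We borrow several tools. Condition~\eqref{class} is a mean-square form of the sector condition used in~\cite{LRP}, and dimension-free exactness is the standard of performance estimation~\cite{DT}. The use of multipliers that lose nothing against time-varying uncertainty comes from robust control~\cite{MT,Pag}. Correcting the error by a discounted forecast is the perturbed Lyapunov function technique~\cite{KY}, and the associated martingale decomposition appears in~\cite{MW}. What we add is the explicit solution of the worst-case tracking problem for an arbitrary drift law, together with learners that attain it.

\section{Tracking Analysis}
\subsection{Non-stationary environments}
An \emph{environment} consists of the filtration, the initial error, and the drift.
\begin{assumption}[\textbf{General drift}]\label{drift}
We have $|e_0|<\infty$ and $|q_i|\le\xi$ for all $i$.\hfill\IEEEQED
\end{assumption}
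This assumption is in force throughout. For a weight $\alpha\in(0,1)$, define:
\begin{equation}\label{par}
\theta\triangleq\frac{c^2}{\alpha}+\frac{r^2}{1-\alpha},\qquad
\rho\triangleq\frac c\alpha,\qquad
\psi\triangleq\frac1\alpha-\frac{\rho^2}{\theta}=\frac{r^2}{\alpha(1-\alpha)\theta},\qquad
\zeta\triangleq\frac{\Delta}{1-\alpha}+\sigma^2.
\end{equation}
The Cauchy--Schwarz inequality gives $\theta\ge(c+r)^2$. Let $\beta_i\triangleq r^2|a_i|^2+\Delta-|u_i|^2$ denote the slack in~\eqref{class}. We begin from Jensen's inequality with its remainder:
\[
|y+u|^2=\frac{|y|^2}{\alpha}+\frac{|u|^2}{1-\alpha}-\frac{\alpha}{1-\alpha}\Big|u-\frac{1-\alpha}{\alpha}y\Big|^2.
\]
Take $u=u_i$ and $y=ca_i+f$, where $f$ is any vector orthogonal to $v_i$. Substituting for $|u_i|^2$ and completing the square in $a_i$ gives:
\begin{equation}\label{step}
|e_i+f|^2+\frac{\beta_i}{1-\alpha}\le\theta\Big|a_i+\frac\rho\theta f\Big|^2+\psi|f|^2+\zeta.
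\end{equation}
This relation holds whatever the sign of $\beta_i$. It is an equality when:
\begin{equation}\label{rule}
u_i=\frac{1-\alpha}{\alpha}(ca_i+f)\qquad\text{and}\qquad|v_i|=\sigma.
\end{equation}
We will take $f$ to be a forecast of the drift that is still to come.

\subsection{Finite-time performance}
Fix a time $n$ and weights $\alpha_1,\dots,\alpha_n\in(0,1)$. Let $\theta_i,\rho_i,\psi_i,\zeta_i$ be the corresponding quantities~\eqref{par}, and put $\Theta_i\triangleq\prod_{j=i+1}^n\theta_j$. Starting from $f_n=0$, define backwards in time:
\begin{equation}
f_{i-1}\triangleq\E\Big[q_i+\frac{\rho_i}{\theta_i}f_i\,\Big|\,\F_{i-1}\Big],\qquad g_i\triangleq q_i+\frac{\rho_i}{\theta_i}f_i-f_{i-1}.
\end{equation}
Each $f_i$ is a deterministic linear combination of the vectors $\E[q_j|\F_i]$, $j>i$, and is therefore orthogonal to $v_i$. Since $\E[g_i|\F_{i-1}]=0$, we also have:
\begin{equation}\label{link1}
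\Big|a_i+\frac{\rho_i}{\theta_i}f_i\Big|^2=|e_{i-1}+f_{i-1}|^2+|g_i|^2.
\end{equation}

\begin{theorem}[\textbf{Finite-time tracking performance}]\label{finite}
Every $(c,r,\Delta,\sigma)$-contractive learner satisfies:
\begin{equation}\label{Vn}
|e_n|^2\le V_n^\star\triangleq\inf_{\alpha_1,\dots,\alpha_n}\Big\{\Theta_0|e_0+f_0|^2+\sum_{i=1}^n\Theta_i\big(\theta_i|g_i|^2+\psi_i|f_i|^2+\zeta_i\big)\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Relations~\eqref{step} and~\eqref{link1} give:
\begin{equation}\label{tele}
\Theta_i|e_i+f_i|^2+\frac{\Theta_i\beta_i}{1-\alpha_i}\le\Theta_{i-1}|e_{i-1}+f_{i-1}|^2+\Theta_i\big(\theta_i|g_i|^2+\psi_i|f_i|^2+\zeta_i\big).
\end{equation}
Sum over $i$ and use $\beta_i\ge0$.
\end{IEEEproof}

\subsection{Steady-state performance}
In the long run, a single weight suffices. Direct expansion shows that:
\begin{equation}\label{ell}
\ell\triangleq(1-\alpha)(1-\theta)=\ell_0-\frac{(\alpha-c)^2}{\alpha},\qquad\ell_0\triangleq(1-c)^2-r^2>0.
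\end{equation}
On $(c,1)$ this function decreases from $\ell_0$ to $-r^2$. Let $\bar\alpha$ be its zero, so that $\rho<1$ and $\theta<1$ on $(c,\bar\alpha)$. For $\alpha\in(c,\bar\alpha]$, introduce the discounted forecast, its innovation, and a constant:
\begin{equation}
p_i\triangleq\sum_{k\ge0}\rho^k\,\E[q_{i+1+k}|\F_i],\qquad d_i\triangleq q_i+\rho p_i-p_{i-1},\qquad\lambda\triangleq1-\theta+\psi\theta.
\end{equation}
The series converges in mean square, $p_i$ is orthogonal to $v_i$, and $\E[d_i|\F_{i-1}]=0$. Hence:
\begin{equation}\label{link2}
|a_i+\rho p_i|^2=|e_{i-1}+p_{i-1}|^2+|d_i|^2.
\end{equation}
Let $R_i\triangleq|e_i+\theta p_i|^2-\psi\theta^2|p_i|^2$. Expanding the squares shows that $\theta|e_i+p_i|^2=R_i-(1-\theta)|e_i|^2+\theta\lambda|p_i|^2$. Applying~\eqref{step} with $f=\theta p_i$, we obtain:
\begin{equation}\label{rec}
R_i+\frac{\beta_i}{1-\alpha}\le R_{i-1}-(1-\theta)|e_{i-1}|^2+\zeta+\theta\big(|d_i|^2+\lambda|p_{i-1}|^2\big),
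\end{equation}
again with equality under~\eqref{rule}.

\begin{theorem}[\textbf{Steady-state tracking performance}]\label{steady}
For $\alpha\in(c,\bar\alpha)$, let:
\begin{equation}\label{V}
V(\alpha)\triangleq\frac{\zeta+\theta\sup_{i\ge1}\big(|d_i|^2+\lambda|p_{i-1}|^2\big)}{1-\theta},\qquad V^\star\triangleq\inf_{c<\alpha<\bar\alpha}V(\alpha).
\end{equation}
Every $(c,r,\Delta,\sigma)$-contractive learner satisfies, for all such $\alpha$ and all $i$:
\begin{gather}
\limsup_{n\to\infty}\frac1n\sum_{j<n}|e_j|^2\le V^\star,\label{avg}\\
|e_i|\le3\sqrt{V(\alpha)}+\Big(\frac{1+\theta}2\Big)^{i/2}|e_0+\theta p_0|.\label{last}
\end{gather}
When $c=\sigma=0$, the factor three is not needed:
\begin{equation}\label{last0}
|e_i|^2\le V(\alpha)+(r^2+\alpha)^i|e_0|^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $V=V(\alpha)$. By~\eqref{rec},
\begin{equation}\label{rec2}
R_i\le R_{i-1}-(1-\theta)\big(|e_{i-1}|^2-V\big).
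\end{equation}
The sequence $R_i$ is bounded from below, so summation gives~\eqref{avg}.

Next, let $\chi\triangleq\sqrt{(1-\theta)/\lambda}\in(0,1]$. From~\eqref{V} we have $\theta\lambda|p_i|^2\le(1-\theta)V$, and therefore:
\[
\theta|p_i|\le\chi\sqrt V,\qquad\psi\theta^2|p_i|^2=(1-\chi^2)\theta\lambda|p_i|^2\le(1-\chi^2)V.
\]
It follows that $R_i\le(|e_i|+\chi\sqrt V)^2\le(1+\chi)(|e_i|^2+\chi V)$. Using this to eliminate $|e_{i-1}|^2$ from~\eqref{rec2} gives:
\[
R_i-(1+\chi)^2V\le\Big(1-\frac{1-\theta}{1+\chi}\Big)\big(R_{i-1}-(1+\chi)^2V\big).
\]
The factor lies in $(0,\frac{1+\theta}2]$. Iterating and adding $\psi\theta^2|p_i|^2$ yields:
\[
|e_i+\theta p_i|^2\le(2+2\chi)V+\Big(\frac{1+\theta}2\Big)^i|e_0+\theta p_0|^2,
\]
and~\eqref{last} follows from the triangle inequality.

Finally, let $c=\sigma=0$. Then $p_{i-1}=\E[q_i|\F_{i-1}]$, $\lambda=1+r^2/\alpha$, and:
\begin{equation}\label{V0}
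V=\frac{\Delta+\sup_i\big(r^2|q_i|^2+r^4|p_{i-1}|^2/\alpha\big)}{1-r^2-\alpha}.
\end{equation}
Since $2r^2\langle e_{i-1},q_i\rangle=2r^2\langle e_{i-1},p_{i-1}\rangle\le\alpha|e_{i-1}|^2+r^4|p_{i-1}|^2/\alpha$, condition~\eqref{class} gives $|e_i|^2\le(r^2+\alpha)|e_{i-1}|^2+(1-r^2-\alpha)V$. This proves~\eqref{last0}.
\end{IEEEproof}

To compare with~\cite{VRS}, take $c=\sigma=0$, $r^2=\Gamma$, and let $b\triangleq\sup_i|\E[q_i|\F_{i-1}]|\le\xi$. The weight $\alpha=\sqrt\Gamma-\Gamma$ in~\eqref{last0} gives~\eqref{old1}. If $b=0$, as for zero-mean steps independent of the past, the limit $\alpha\downarrow0$ gives~\eqref{old2}. In both cases $\xi^2$ improves to $\Gamma\xi^2$. Optimizing the weight gives:
\begin{equation}\label{closed}
\limsup_{i\to\infty}|e_i|\le X\triangleq\frac{\Gamma b+\sqrt{\Gamma^2b^2+(1-\Gamma)(\Gamma\xi^2+\Delta)}}{1-\Gamma}.
\end{equation}
Indeed, $(1-\Gamma)X^2=\Delta+\Gamma\xi^2+2\Gamma bX$, so the infimum of $(\Delta+\Gamma\xi^2+\Gamma^2b^2/\alpha)/(1-\Gamma-\alpha)$ is $X^2$, approached as $\alpha\to\Gamma b/X$.

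We call the drift \emph{stationary} if $q_i$ is a fixed function of $z_i$, where $\{z_i\}_{i\in\mathbb Z}$ is strictly stationary, and $\F_i$ is generated by $\{z_j\}_{j\le i}$ and by variables independent of that process. In this case, define:
\[
S_\rho\triangleq\sum_{k\in\mathbb Z}\rho^{|k|}\langle q_0,q_k\rangle,\qquad P_\rho\triangleq|p_0|^2.
\]
Expanding $|d_i|^2+|p_{i-1}|^2=|q_i+\rho p_i|^2$ gives $|d_i|^2=S_\rho-(1-\rho^2)P_\rho$. Since $\lambda=1-\rho^2+\theta(1-\alpha)/\alpha$, we arrive at:
\begin{equation}\label{law}
V^\star=\inf_{c<\alpha<\bar\alpha}\ \frac1{1-\theta}\Big(\zeta+\theta S_\rho+\theta^2\,\frac{1-\alpha}{\alpha}\,P_\rho\Big).
\end{equation}
The three terms account for the perturbations in the update, the autocorrelation of the drift, and its predictability.

\subsection{Exactness of the bounds}
The \emph{$m$-fold version} of an environment stacks $m$ independent copies of it and scales all vectors by $m^{-1/2}$. Forecasts stack in the same way, so $V_n^\star$ and $V^\star$ do not depend on $m$. They are also unchanged when randomness independent of the environment is added to the filtration.

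\begin{theorem}[\textbf{Exactness}]\label{exact}
Fix $(c,r,\Delta,\sigma)$, an environment, and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For each $n$, there are an $m$ and a $(c,r,\Delta,\sigma)$-contractive learner in the $m$-fold environment with $|e_n|^2\ge V_n^\star-\varepsilon$.
\item[(b)] If the drift is stationary, there are an $m$ and such a learner with $\liminf_i|e_i|^2\ge V^\star-\varepsilon$.
\end{enumerate}
The mappings of these learners are $(c+r)$-Lipschitz and satisfy $\|u_i\|^2\le r^2\|a_i\|^2+\Delta$ for every input and every realization. If $\Delta=0$, we may take $u_i=O_ia_i$, where $O_i$ is symmetric, $\|O_i\|\le r$, and $O_i$ is determined before $v_i$ is drawn.
\end{theorem}
\begin{IEEEproof}
Let the $v_i$ be i.i.d.\ zero-mean Gaussian with $|v_i|=\sigma$, and let $U$ be uniform on $[0,1]$, with the noise, $U$ and the environment mutually independent. A \emph{reference sequence} is a solution of $e_i=ca_i+u_i+v_i$, $a_i=e_{i-1}+q_i$, in which $u_i$ is any square-integrable function of $U$, the earlier noise, and the environment up to time $i$. Relations~\eqref{tele} and~\eqref{rec} apply to it, although its slacks may be negative. We first construct reference sequences with large error, and then turn them into learners.

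\emph{Step 1: finite time.} Fix $\tau\in(0,1]$. Let $W$ be the supremum of $|e_n|^2+\tau\sum_i|u_i|^2$ over reference sequences that start at $e_0$ and have $\beta_i\ge-\tau$ for $1\le i\le n$. By induction on $i$, these constraints bound $|e_n|^2$ and $\sum_i|u_i|^2$ by a constant $C$ independent of $\tau$.

Over all reference sequences starting at $e_0$, the vectors formed by the objective and the $n$ slacks make up a convex subset of $\mathbb R^{n+1}$. To see this, run one sequence with seed $U/t$ when $U<t$, and another with seed $(U-t)/(1-t)$ otherwise. The choice $u_i\equiv0$ satisfies the constraints strictly. By the separating hyperplane theorem, there are multipliers $y_i\ge0$ such that every one of these sequences obeys:
\begin{equation}\label{lag}
|e_n|^2+\sum_{i=1}^ny_i\beta_i\le W-\tau\sum_{i=1}^n|u_i|^2.
\end{equation}

We show by backward induction that $\alpha_i\triangleq1-\Theta_i/y_i$ is well defined and lies in $(0,1)$. Suppose that $\alpha_j$ has been defined for $j>i$, which fixes $\Theta_i>0$ and $f_i,\dots,f_n$. Take $u_j=0$ for $j<i$, let $u_i$ be $t$ times a fixed unit vector, and use~\eqref{rule} with $(\alpha_j,f_j)$ for $j>i$. Summing the equalities~\eqref{tele} over $j>i$ shows that the left side of~\eqref{lag} is $(\Theta_i-y_i)t^2+O(t)$ as $t\to\infty$. The right side is at most $W-\tau t^2$. Hence $y_i\ge\Theta_i+\tau$, as required.

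Now use~\eqref{rule} at all times. The left side of~\eqref{lag} then equals the expression in braces in~\eqref{Vn}, so $W\ge V_n^\star$. Consequently, some reference sequence has $\beta_i\ge-\tau$ for all $i\le n$ and $|e_n|^2\ge V_n^\star-(C+1)\tau$.

\emph{Step 2: steady state.} For $\alpha\in(c,\bar\alpha]$, rule~\eqref{rule} with $f=\theta p_i$ reads:
\[
e_i=\rho(e_{i-1}+q_i)+\frac{1-\alpha}\alpha\theta p_i+v_i.
\]
Since $\rho<1$, this recursion has a stationary solution indexed by $i\in\mathbb Z$. Its MSD $E(\alpha)$ and its slack $\beta(\alpha)$ are continuous in $\alpha$, because the defining series converge locally uniformly in mean square. Equality holds in~\eqref{rec}, and $R_i=R_{i-1}$. Therefore:
\begin{equation}\label{bal}
E(\alpha)+\beta(\alpha)/\ell=V(\alpha)\quad\text{for }\alpha<\bar\alpha,\qquad\beta(\bar\alpha)\ge0.
\end{equation}

Suppose that $\beta(\alpha_0)\le0$ for some $\alpha_0<\bar\alpha$, and let $\alpha_1$ be the first zero of $\beta$ in $[\alpha_0,\bar\alpha]$. By~\eqref{bal}, $E\ge V^\star$ on $[\alpha_0,\alpha_1]\setminus\{\bar\alpha\}$. By continuity, $E(\alpha_1)\ge V^\star$.

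Otherwise, $\beta>0$ on $(c,\bar\alpha)$. Use $U$ to draw a zero-mean vector $z$ with $|z|^2=\beta(\alpha)/\ell_0$. Add $z$ to every $e_i$ and $a_i$, and add $(1-c)z$ to every $u_i$. The result is a reference sequence with zero slack and with MSD:
\[
E(\alpha)+\beta(\alpha)/\ell_0\ge(\ell/\ell_0)V(\alpha)\ge(\ell/\ell_0)V^\star.
\]
The ratio $\ell/\ell_0$ tends to one as $\alpha\downarrow c$. In either case, we have a stationary reference sequence with zero slack and MSD at least $V^\star-\varepsilon/2$.

\emph{Step 3: realization.} Stack $m$ independent copies of the sequence from Step 1 or Step 2, scale by $m^{-1/2}$, and denote the result by $e_i^*,a_i^*,u_i^*,v_i$. Let $\hat u_i(a)$ be the projection of $u_i^*$ onto the centered ball of radius $(r^2\|a\|^2+\Delta)^{1/2}$. This radius, and hence $\hat u_i$, is $r$-Lipschitz in $a$. Define the learner by:
\[
\mathcal T(w;x_i)\triangleq w_i^\infty-c(w_i^\infty-w)-\hat u_i(w_i^\infty-w)-v_i.
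\]
It satisfies Definition~\ref{def} and the stated pointwise properties. Since $(s-t)_+^2\le(s^2-t^2)_+$ for $s,t\ge0$, its error obeys:
\begin{equation}\label{couple}
|e_i-e_i^*|\le(c+r)|e_{i-1}-e_{i-1}^*|+\delta_i,\qquad\delta_i^2\triangleq\E\big(\|u_i^*\|^2-r^2\|a_i^*\|^2-\Delta\big)_+.
\end{equation}
The quantity in parentheses is an average of $m$ i.i.d.\ integrable variables with mean $-\beta_i$. By the law of large numbers in $L^1$, $\delta_i^2\to(-\beta_i)_+$ as $m\to\infty$.

For (a), we have $e_0=e_0^*$, so $\limsup_m|e_n-e_n^*|\le\sqrt\tau/(1-c-r)$. It suffices to take $\tau$ small and then $m$ large, and to set $u_i=0$ for $i>n$. For (b), $\delta_i=\delta_1$ for all $i$, and $\limsup_i|e_i-e_i^*|\le\delta_1/(1-c-r)$, which tends to zero with $m$.

If $\Delta=0$, let $O_i$ be $\|\hat u_i(a_i^*)\|/\|a_i^*\|$ times the Householder reflection that exchanges the directions of $a_i^*$ and $\hat u_i(a_i^*)$. Use the identity in place of the reflection if these directions agree, and set $O_i=0$ if $\hat u_i(a_i^*)=0$. The map $a\mapsto O_ia$ is $r$-Lipschitz and agrees with $\hat u_i$ at $a_i^*$. It can therefore replace $\hat u_i$ without affecting~\eqref{couple}.
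\end{IEEEproof}

For stationary drift, $V^\star$ is thus the exact worst-case time-averaged MSD, and the worst-case value of $\limsup_i|e_i|^2$ lies between $V^\star$ and $9V^\star$. For the class of~\cite{VRS}, both equal $X^2$ from~\eqref{closed} with $\xi=|q_0|$. In that class, any $b>0$ forces the order $(1-\Gamma)^{-2}$ as $\Gamma\to1$, even if the drift has zero mean. Intermediate orders are possible only for learners with inertia.

\section{Application to Learning Algorithms}
\subsection{Stochastic Gradient Algorithm}
Consider possibly random risks $J_i$ with minimizers $w_i^\infty$, and the recursion $w_i=w_{i-1}-\mu(\nabla J_i(w_{i-1})+s_i)$.
\begin{assumption}[\textbf{Curvature and gradient noise}]\label{sgd}
Each $J_i$ is twice continuously differentiable with $\nu I\le\nabla^2J_i\le LI$, where $0<\nu<L$. The noise satisfies $|s_i|\le\sigma_s$, and has zero mean given $w_{i-1}$, $J_i$ and the path $\{w_j^\infty\}_{j\ge0}$.\hfill\IEEEQED
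\end{assumption}
Let $\kappa\triangleq L/\nu$ and $\bar\nu\triangleq(\nu+L)/2$, and suppose that $\mu\le1/\bar\nu$. By the mean-value theorem, $e_i=(I-\mu H_i)a_i+\mu s_i$ for a symmetric matrix with $\nu I\le H_i\le LI$. Hence Definition~\ref{def} holds with:
\begin{equation}\label{sgdpar}
c=1-\mu\bar\nu,\qquad r=\mu(L-\nu)/2,\qquad\Delta=0,\qquad\sigma=\mu\sigma_s,
\end{equation}
so that $c+r=1-\mu\nu$ and $\ell_0=\mu^2\nu L$. Conversely, the learner of Theorem~\ref{exact} with these parameters is the stochastic gradient algorithm on quadratic risks with Hessians $\bar\nu I-O_i/\mu$. These Hessians vary with time and may depend on the past, as Assumption~\ref{sgd} allows. We have proved the following.

\begin{corollary}[\textbf{Exact performance of stochastic gradient}]
With the parameters~\eqref{sgdpar}, $V_n^\star$ is the dimension-free worst-case MSD of the stochastic gradient algorithm at time $n$ under Assumption~\ref{sgd}. For stationary drift, \eqref{law} is its dimension-free worst-case time-averaged MSD.\hfill\IEEEQED
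\end{corollary}

The law of the drift need not be known in order to use these results. A bound on its displacement is enough.

\begin{corollary}[\textbf{Intermediate tracking rates}]\label{holder}
Let $\mu\le1/(2L)$ and $h\in[0,1]$, and suppose that $|w_{i+k}^\infty-w_i^\infty|\le\xi k^h$ for all $i\ge0$ and $k\ge1$. Under Assumption~\ref{sgd},
\begin{equation}
\limsup_{i\to\infty}|e_i|^2\le144\,B,\qquad B\triangleq\frac{\mu\sigma_s^2}{\nu}+\frac{\kappa^{1-h}\xi^2}{(\mu\nu)^{2h}}.
\end{equation}
For all values of the parameters, some instance satisfying these conditions has $\liminf_i|e_i|^2\ge B/500$.
\end{corollary}
\begin{IEEEproof}
Include the whole path of the target in $\F_0$, which does not affect Definition~\ref{def}. Then $d_i=0$. Since $(1-\alpha)\lambda=\ell+r^2/\alpha$, we have:
\begin{equation}\label{known}
V(\alpha)=\frac{\mu^2\sigma_s^2}{1-\theta}+\theta\,\frac{\ell+r^2/\alpha}{\ell}\,\sup_i|p_i|^2.
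\end{equation}
Summation by parts gives $p_i=(1-\rho)\sum_{k\ge1}\rho^{k-1}(w_{i+k}^\infty-w_i^\infty)$. By the triangle inequality and the concavity of $k^h$, $|p_i|\le\xi(1-\rho)^{-h}$. Put $\omega\triangleq\mu\sqrt{\nu L}\le1-c\le1/2$, and note that $\mu^2L^2\omega^{-2-2h}=\kappa^{1-h}(\mu\nu)^{-2h}$. For $\alpha=c+\omega/2$, relation~\eqref{ell} gives:
\[
\ell\ge\omega^2/2,\qquad1-\theta\ge\mu\nu/2,\qquad1-\rho\ge\omega/2,\qquad\ell+r^2/\alpha\le2(1-c)^2\le2\mu^2L^2.
\]
Thus $V(\alpha)\le16B$, and the upper bound follows from~\eqref{last}.

For the lower bound, let the target move on a circle with uniformly distributed phase, turning by the angle $\omega$ at each step, with step length $|q_0|=\xi(\omega/\pi)^{1-h}$. This drift is stationary, and its displacement over $k$ steps is at most $|q_0|\min\{k,\pi/\omega\}\le\xi k^h$. For any $\alpha\in(c,\bar\alpha)$, the condition $\ell>0$ gives $(1-\rho)^2\le2\omega^2$. Hence:
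\[
|p_i|^2=\frac{|q_0|^2}{(1-\rho)^2+2\rho(1-\cos\omega)}\ge\frac{|q_0|^2}{3\omega^2}.
\]
Moreover, $\theta\ge(1-\mu\nu)^2\ge1/4$, $1-\theta\le2\mu\nu$, and $(\ell+r^2/\alpha)/\ell\ge1+r^2/\ell_0\ge\mu^2L^2/(4\omega^2)$. Substituting into~\eqref{known} gives $V^\star\ge B/(48\pi^2)$. Since $48\pi^2<500$, Theorem~\ref{exact}(b) completes the proof.
\end{IEEEproof}

For $h=1$ we recover the order obtained in~\cite{VRS,CDH}. For $h<1$ the general drift term in those works remains $\xi^2/(\mu\nu)^2$, whereas the one in $B$ is smaller by the factor $(\mu^2\nu L)^{1-h}$.

Noise with $|v_i|^2\le\sigma^2+\gamma^2|a_i|^2$, as arises in the least-mean-square algorithm, can also be accommodated. Add $\gamma^2$ to $\theta$ and keep the definition $\psi=1/\alpha-\rho^2/\theta$. Then~\eqref{step} is unchanged, and so are the proofs of~\eqref{Vn}, \eqref{avg} and~\eqref{last}, the last two for weights $\alpha>c$ with $\theta<1$. We do not claim exactness for this extension.

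\subsection{Decentralized Stochastic Optimization}
Let $K$ agents have risks $J_{k,i}$ and gradient noises $s_{k,i}$ satisfying Assumption~\ref{sgd}, with the conditioning extended to the iterates and risks of all agents. The diffusion strategy~\cite{CS} is:
\begin{equation}\label{diff}
\phi_{k,i}=w_{k,i-1}-\mu\big(\nabla J_{k,i}(w_{k,i-1})+s_{k,i}\big),\qquad w_{k,i}=\sum_{l=1}^KA_{lk}\phi_{l,i},
\end{equation}
where $A$ is left-stochastic and $A\varpi=\varpi$ for a positive probability vector $\varpi$.

\begin{corollary}[\textbf{Tracking performance of diffusion}]
Suppose that the agents share the minimizer $w_i^\infty$ and that $\mu\le1/\bar\nu$. Equip stacked vectors with the norm $|x|^2=\sum_k\varpi_k\E\|x_k\|^2$. Then the network error satisfies~\eqref{Vn}, \eqref{avg} and~\eqref{last} with the parameters~\eqref{sgdpar}. The upper bound of Corollary~\ref{holder} also holds under the conditions stated there.
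\end{corollary}
\begin{IEEEproof}
The intermediate error $e_i'\triangleq\mathrm{col}\{w_i^\infty-\phi_{k,i}\}$ has the form~\eqref{class}, and hence satisfies~\eqref{step}. By Jensen's inequality and $A\varpi=\varpi$, the combination step is non-expansive in the weighted norm. It also fixes every vector $f$ whose blocks are equal, so $|e_i+f|\le|e_i'+f|$ for such $f$. All forecasts have equal blocks. With $e_0'\triangleq e_0$, relations~\eqref{link1} and~\eqref{link2} therefore hold as upper bounds when $e_{i-1}$ is replaced by $e_{i-1}'$. The earlier proofs now apply to $e_i'$, and $|e_i|\le|e_i'|$.
\end{IEEEproof}

\subsection{Multitask Decentralized Learning}
When the minimizers differ, the multitask strategy~\cite{NVRS} uses~\eqref{diff} with $A=I-\mu\eta\mathcal L$, where $\mathcal L$ is a symmetric graph Laplacian and $\eta\ge0$. Here $w_i^\infty$, also in the conditioning of Assumption~\ref{sgd}, denotes the stacked fixed point of the noise-free update. We use the unweighted norm and put $\Lambda\triangleq\eta\|\mathcal L\|$.

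\begin{corollary}[\textbf{Tracking performance of multitask diffusion}]
If $\mu(L+\Lambda)\le1/2$, then~\eqref{Vn}, \eqref{avg}, \eqref{last} and the upper bound of Corollary~\ref{holder} apply to the multitask strategy, with $L$ replaced by $L+\Lambda$ and $\sigma_s^2$ by $K\sigma_s^2$ in~\eqref{sgdpar} and in $B$.
\end{corollary}
\begin{IEEEproof}
We have $e_i=(A\otimes I)[(I-\mu H_i)a_i+\mu s_i]$ with $\|A\|\le1$. Let $c_1=1-\mu\Lambda/2$ and $c_2=1-\mu\bar\nu$. In operator norm, $A\otimes I$ is within $1-c_1$ of $c_1I$, and $I-\mu H_i$ is within $1-\mu\nu-c_2$ of $c_2I$. Their product is therefore within $1-\mu\nu-c_1c_2$ of $c_1c_2I$. Since $c\triangleq c_1+c_2-1\le c_1c_2$, the product is also within $r\triangleq1-\mu\nu-c$ of $cI$. These are the parameters~\eqref{sgdpar} for $L+\Lambda$.
\end{IEEEproof}

\section{Worked Examples}
We evaluate~\eqref{law} for the gradient algorithm, with $\sigma_s=0$ in order to isolate the drift. Substitute $\mu x=(\alpha-c)/\sqrt\alpha$. Then $x$ ranges over $(0,\sqrt{\nu L})$, and:
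\[
\ell=\mu^2(\nu L-x^2),\qquad1-\rho=\mu x/\sqrt\alpha,\qquad1-\alpha=\mu(\bar\nu-x\sqrt\alpha).
\]
As $\mu\to0$, the quantities $\alpha,\rho,\theta$ tend to one uniformly in $x$, while $\bar\nu-x\ge\bar\nu-\sqrt{\nu L}>0$. Hence, uniformly in $x$:
\begin{equation}\label{small}
V(\alpha)=(1+o(1))\,\frac{(\bar\nu-x)\big[S_\rho+\mu(\bar\nu-x)P_\rho\big]}{\mu(\nu L-x^2)}.
\end{equation}

\subsection{Tracking a Fractional Random Walk}
For $h\in(0,1)$, consider the fractional model~\cite{Hos} $q_i=\sum_{k\ge0}b_k\epsilon_{i-k}$, where $\sum_kb_kz^k=(1-z)^{1/2-h}$. The innovations $\epsilon_i$ are i.i.d.\ and zero-mean with $|\epsilon_i|=\sigma_q$, and they generate the filtration. The ordinary random walk is the case $h=1/2$. Here $d_i=(1-\rho)^{1/2-h}\epsilon_i$, and as $\rho\to1$:
\[
S_\rho=\frac{\sigma_q^2}{\pi}\int_0^{\pi}\frac{(1-\rho^2)(2\sin\frac t2)^{1-2h}}{(1-\rho)^2+4\rho\sin^2\frac t2}\,dt\ \sim\ \frac{\sigma_q^2(1-\rho)^{1-2h}}{\sin\pi h}.
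\]
The last step uses the substitution $t=(1-\rho)y$, dominated convergence, and $\int_0^\infty y^{1-2h}(1+y^2)^{-1}dy=\pi/(2\sin\pi h)$. It follows that $(1-\rho^2)P_\rho=S_\rho-|d_i|^2\sim(1-\sin\pi h)S_\rho$ for $h\ne1/2$, while $P_\rho=0$ for $h=1/2$. Inserting these into~\eqref{small} gives:
\begin{equation}\label{frac}
\lim_{\mu\to0}\mu^{2h}V^\star=\frac{\sigma_q^2}{\sin\pi h}\ \inf_{0<x<\sqrt{\nu L}}\frac{(\bar\nu-x)\big[x+\frac12(1-\sin\pi h)(\bar\nu-x)\big]}{x^{2h}(\nu L-x^2)}.
\end{equation}
For $h=1/2$, the infimum is attained at $x=\nu$ and the limit equals $\sigma_q^2/(2\nu)$ for every $\kappa$. For $h\ne1/2$ and $\kappa\to\infty$, we have $x/\bar\nu\to0$ uniformly. Maximizing the denominator shows that~\eqref{frac} is asymptotic to:
\[
\frac{(1+h)^{1+h}}{8h^h}\cdot\frac{1-\sin\pi h}{\sin\pi h}\cdot\frac{\kappa^{1-h}\sigma_q^2}{\nu^{2h}}.
\]
The ordinary random walk is thus the only member of this family for which poor conditioning carries no worst-case penalty.

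\subsection{Uncorrelated but Predictable Drift}
Let the $q_i$ be i.i.d.\ and zero-mean with $|q_i|=\xi$, but let the whole path be contained in $\F_0$, so that the Hessians may be correlated with future steps. Then $S_\rho=\xi^2$ and $P_\rho=\xi^2/(1-\rho^2)$, and~\eqref{small} gives:
\[
\lim_{\mu\to0}\mu V^\star=\xi^2\inf_{0<x<\sqrt{\nu L}}\frac{\bar\nu^2-x^2}{2x(\nu L-x^2)}\ \sim\ \frac{3\sqrt3}{16}\,\frac{\sqrt\kappa\,\xi^2}{\nu}\qquad(\kappa\to\infty).
\]
This drift has the same autocorrelation as the ordinary random walk, yet its worst-case penalty is larger by a factor of order $\sqrt\kappa$. The predictability term in~\eqref{law} therefore cannot be replaced by any function of the autocorrelation alone.

\begin{thebibliography}{99}
\bibitem{VRS} S. Vlaski, E. Rizk, and A. H. Sayed, ``Tracking performance of online stochastic learners,'' arXiv:2004.01942, 2020.
\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
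\bibitem{GL} L. Guo and L. Ljung, ``Performance analysis of general tracking algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\bibitem{CDH} J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{MBD} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' \emph{J. Optim. Theory Appl.}, vol. 189, 2021.
\bibitem{SDH} U. Syed, E. Dall'Anese, and B. Hu, ``Bounds for the tracking error and dynamic regret of inexact online optimization methods: A general analysis via sequential semidefinite programs,'' arXiv:2303.00937, 2023.
\bibitem{SHW} S. Sahu, C. J. Hogan, and M. T. Wells, ``On the provable suboptimality of momentum SGD in nonstationary stochastic optimization,'' arXiv:2601.12238, 2026.
\bibitem{HSG} H. Hadiji, S. Sachs, and C. Guzm\'an, ``Tracking solutions of time-varying variational inequalities,'' arXiv:2406.14059, 2024.
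\bibitem{Kho} S. Khodadadian, ``Stochastic tracking of drifting affine fixed points,'' arXiv:2610.25699, 2026.
\bibitem{CYOB} S. Chandak, A. K. Yadav, A. \"Ozg\"ur, and N. Bambos, ``Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis,'' arXiv:2603.19648, 2026.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{DT} Y. Drori and M. Teboulle, ``Performance of first-order methods for smooth convex minimization: A novel approach,'' \emph{Math. Program.}, vol. 145, 2014.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, 1993.
\bibitem{Pag} F. Paganini, ``Robust $\mathcal H_2$ performance: Guaranteeing margins for LQG regulators,'' Caltech Tech. Rep. CDS 95-031, 1995.
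\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{MW} M. Maxwell and M. Woodroofe, ``Central limit theorems for additive functionals of Markov chains,'' \emph{Ann. Probab.}, vol. 28, 2000.
\bibitem{CS} J. Chen and A. H. Sayed, ``Diffusion adaptation strategies for distributed optimization and learning over networks,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{NVRS} R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, ``Learning over multitask graphs---Part I: Stability analysis,'' \emph{IEEE Open J. Signal Process.}, vol. 1, 2020.
\bibitem{Hos} J. R. M. Hosking, ``Fractional differencing,'' \emph{Biometrika}, vol. 68, 1981.
\end{thebibliography}
\end{document}
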